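# On the Number of Bags That Must Be Combined for a Near-Isotropic Label-Proportion Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

In learning from label proportions (LLP), a predictor for individual instances is trained on labels aggregated over bags. Saket, Raghuveer and Ravindran (2022) showed that the squared loss on linear combinations of bags tracks the instance-level loss, provided a certain semi-definite program is feasible. We determine how well combining bags can do in the worst case without that assumption.

Suppose the bag distribution has condition number at most $\kappa$, and each combination uses at most $r$ bags, chosen jointly with their weights. The aim is to bring all singular values into $[1-\delta,1+\delta]$. We prove that the best $\delta$ that can be guaranteed for datasets of all sizes is
$$\delta=r^{-(4/\pi+o(1))/\kappa}\qquad\text{as }\min(\kappa,r)\to\infty .$$
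Thus, for $\delta\le 1/2$ and $\kappa\to\infty$, combining $(1/\delta)^{(\pi/4+o(1))\kappa}$ bags at a time is sufficient and, in the worst case, necessary. The upper bound is independent of the number of instances, the bag sizes and the overlaps. The lower bound approaches the constant $\pi/4$ with bags of bounded size.

## 1 INTRODUCTION

The training data in *learning from label proportions* consists of sets of instances, called *bags*, each annotated only with its label histogram. The usual approach fits the predicted histograms to the observed ones. Errors can cancel inside a bag, so this loss may be a poor estimate of the instance-level loss. The discrepancy is measured by the condition number $\kappa$ of the bag distribution: for squared losses, the ratio of the two varies over a range of multiplicative size $\kappa^2$.

Saket et al. (2022) proposed training on *generalized bags*, which are linear combinations of bags. Their method draws one bag from each of $k$ distributions and weights these using the solution of a semi-definite program, SDP-I. If the program is feasible, the result is isotropic, and the two losses agree in expectation for every labeling and every model. The program was not exactly feasible in either of their large-scale experiments, and they left better approximation methods to future work.

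This leaves two questions. **a) Achievability:** how close to isotropic can an arbitrary bag distribution be made by combining a bounded number of bags? **b) Optimality:** how many bags must any method combine? The bound on this number is essential. If $\kappa$ is finite, combining $n$ bags recovers any of the $n$ labels, but one training example may then involve the whole dataset.

We answer both questions, with the same constant in the exponent.

**A sampler for every bag distribution of finite condition number:** Given the bags and their probabilities, we construct generalized bags of $r$ bags each with singular values within $1\pm r^{-(4/\pi-o(1))/\kappa}$, as $\kappa,r\to\infty$. The bound does not involve $n$, the bag sizes, or how often an instance occurs (Section 5).

**A matching lower bound:** For all large $\kappa$ and $r$, we construct bags on a large instance set for which no way of combining $r$ bags does better than $1\pm r^{-(4/\pi+o(1))/\kappa}$. This covers SDP-I, its relaxations, correlated bags, and weights that depend on the bags. When $\ln r=o(\kappa)$, it says that combining $r$ bags lowers the worst-case condition number only to $(\pi/2+o(1))\kappa/\ln r$ (Section 6).

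**Two necessary ingredients:** With independent bags and independent weights, as in SDP-I, the condition number may not improve at all. With signed measurements in place of bags, the improvement for fixed $r$ can vanish as $n\to\infty$ (Section 5.3).

## 2 PREVIOUS WORK

Early guarantees for LLP, such as those of Quadrianto et al. (2009), assume a model of how bags are generated. Scott and Zhang (2020) pair up bags in a mutual contamination model. The closest work to ours is Saket et al. (2022), to whom generalized bags and the singular value criterion are due. Later work treats bags of i.i.d. instances (Busa-Fekete et al., 2023), feature-based bags with additive models (Chen et al., 2023), and weak-to-strong learning from aggregate labels (Makhija and Saket, 2024). We know of no earlier result giving the trade-off between the number of bags combined and the accuracy of the loss.

Our question is also one about sparse preconditioning. The related results there differ from ours in the following ways.

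*Dependence on sparsity.* Suppose all bag sizes and instance memberships are at most $\Delta$. Chebyshev approximation of the inverse, as in Demko et al. (1984), shows that $\Delta^{O(\kappa\log(1/\delta))}$ bags suffice. We remove $\Delta$ and find the optimal exponent.

*Single rows.* The case $r=1$ is optimal row scaling, studied algorithmically by Jambulapati et al. (2023).

*Other objectives.* Second moments of $r$-sparse vectors are the matrices of factor width at most $r$ (Boman et al., 2005). Blekherman et al. (2020) compare the dual cone with the psd cone in Frobenius norm. Andoni et al. (2019) use signed high-girth graphs to prove probe lower bounds for one coordinate of a linear system. A generalized bag need not recover any coordinate, so those bounds do not apply here.

We borrow several tools. The upper bound uses Maurey's sampling method (Pisier, 1981), the Schur test, and the Chebyshev window of Dolph (1946). The lower bound uses the kernels of Haagerup (1979), realized on finite graphs through the $\mathbb Z/2$-covers of Arzhantseva et al. (2012). It ends with the classical two-constants argument (Ransford, 1995). Moitra and Saks (2013) used complex analysis in a related way to bound approximate inverses in population recovery.

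## 3 GENERALIZED BAGS OF BOUNDED WIDTH

Instances are indexed by $[n]$. A bag $B\subseteq[n]$ has indicator vector $\mathbb 1_B$, and a *bag distribution* $D$ is a distribution on bags. Several bag distributions may be represented by their mixture.

A *generalized bag distribution of width $r$ over $D$* is a random vector
$$Z=\sum_{j=1}^r w_j\mathbb 1_{B_j},\qquad B_j\in\operatorname{supp}D,\quad w_j\in\mathbb R,$$
with finite second moments. The joint law of the bags and weights is arbitrary. The algorithm of Saket et al. (2022) on $k$ distributions has width $k$. A finite collection of generalized bags is covered by taking the uniform distribution on it.

For a random vector $Z$ with $M=\mathbb E[ZZ^{\mathsf T}]$, let
$$\mathsf{cond}(Z)=\sqrt{\lambda_{\max}(M)/\lambda_{\min}(M)},$$
with value $\infty$ if $M$ is singular. Put $\mathsf{cond}(D)=\mathsf{cond}(\mathbb 1_B)$ for $B\sim D$.

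For $0\le\delta\le1$, call $Z$ *$\delta$-isotropic* if $(1-\delta)^2I\preceq M\preceq(1+\delta)^2I$. Let $\delta_r(D)$ be the infimum of the $\delta$ attained at width $r$ over $D$. Since $\coth\theta=(1+e^{-2\theta})/(1-e^{-2\theta})$, for $\theta>0$ we have
$$\text{some multiple of }Z\text{ is }e^{-2\theta}\text{-isotropic}\iff\mathsf{cond}(Z)\le\coth\theta. \tag{1}$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $^*$ is the conjugate transpose.

## 4 LOSS BOUNDS

Let the rows of $Y$ and $\widehat Y$ be the one-hot labels and the predicted class probabilities. The instance-level loss is $\|Y-\widehat Y\|_F^2$. The generalized bag loss is $\mathbb E\|Z^{\mathsf T}(Y-\widehat Y)\|^2$, which needs only the bag histograms. The next lemma restates Lemma 4.1 of Saket et al. (2022) and records that it is tight.

**Lemma 4.1.** *Over all $Y\neq\widehat Y$ with at least two classes, the ratio of the generalized bag loss to the instance-level loss has minimum $\lambda_{\min}(M)$ and maximum $\lambda_{\max}(M)$.*

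*Proof.* The generalized bag loss is the sum of $e^{\mathsf T}Me$ over the columns $e$ of $Y-\widehat Y$, which gives both bounds. For equality, scale an extreme eigenvector $e$ into $[-1,1]^n$. Take binary labels $y_i=\mathbb 1_{\{e_i>0\}}$ and predictions $y_i-e_i\in[0,1]$. The nonzero columns of $Y-\widehat Y$ are then $e$ and $-e$. □

So $\delta_r(D)$ describes exactly the best loss bound that holds for all labels and all models. Our main result determines its worst case.

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that the following hold for all real $\kappa\ge C_\varepsilon$ and all integers $r\ge C_\varepsilon$.*

*(a) Every bag distribution $D$ with $\mathsf{cond}(D)\le\kappa$ has $\delta_r(D)\le r^{-(4/\pi-\varepsilon)/\kappa}$.*

*(b) Some bag distribution $D$ with $\mathsf{cond}(D)\le\kappa$ has $\delta_r(D)\ge r^{-(4/\pi+\varepsilon)/\kappa}$. It is uniform on its support, its bags have size at most $C_\varepsilon$, and each instance lies in at most $C_\varepsilon$ bags.*

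Parts (a) and (b) are proved in Sections 5 and 6. Solving for $r$, and using that $\delta_r(D)$ is nonincreasing in $r$, gives the following.

**Corollary 4.3.** *The least width that guarantees $\delta$-isotropy for all $D$ with $\mathsf{cond}(D)\le\kappa$ is $(1/\delta)^{(\pi/4+o(1))\kappa}$ as $\kappa\to\infty$, uniformly in $0<\delta\le1/2$.*

Part (b) also shows that no width depending only on the condition number, the bag size and the overlap can guarantee exact isotropy.

## 5 SAMPLING GENERALIZED BAGS

Let $B_1,\dots,B_m$ be the support of $D$, where $\mathsf{cond}(D)\le\kappa$. Let $A$ be the $m\times n$ matrix with rows $\sqrt{D(B_b)}\,\mathbb 1_{B_b}^{\mathsf T}$, rescaled so that $\|A\|=1$. Its $n$ singular values lie in $[1/\kappa,1]$. If $w$ is real and $r$-sparse, then $A^{\mathsf T}w$ combines at most $r$ bags. Put
$$S=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}.$$
This matrix is symmetric and entrywise nonnegative, with norm one. Taking a Perron vector on each connected component gives a strictly positive $v$ with $Sv\le v$ entrywise.

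We will flatten the spectrum of $S$ by a power series $h$, and then sparsify the columns of $h(S)$ with the help of $v$. The cost of sparsifying depends only on $\|h\|_1:=\sum_j|h_j|$.

### 5.1 Flattening the spectrum

**Lemma 5.1.** *Let $\kappa\ge1$, $\ell>0$ and $0<\rho<1$. There is a complex power series $h(\sigma)=\sum_{j\ge0}h_j\sigma^j$ with $\|h\|_1\le e^{\pi\ell/4}/(1-\rho)$ such that $\varphi(\sigma):=\sigma^2|h(\sigma)|^2$ is even on $[-1,1]$ and*
$$\tanh^2(\rho\ell/\kappa)\le\varphi(\sigma)\le1\qquad\text{for }1/\kappa\le\sigma\le1 .$$

*Proof.* Choose an integer $d\ge\ell\operatorname{artanh}\rho$ and set $\psi(\sigma)=(\ell/d)\operatorname{artanh}(\rho\sigma)$. On $|\sigma|<1/\rho$ this function is odd and analytic, with $|\operatorname{Im}\psi|\le\pi\ell/(4d)$. It maps $[1/\kappa,1]$ into $[\psi_0,1]$, where $\psi_0=\psi(1/\kappa)\ge\rho\ell/(d\kappa)$.

With $T_d$ the Chebyshev polynomial, define
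$$\Phi(x)=1-\frac{T_d(\cos x/\cos\psi_0)^2}{T_d(1/\cos\psi_0)^2}.$$
This is an even trigonometric polynomial of degree $2d$, with $\Phi(0)=0$ and $0\le\Phi\le1$ on $\mathbb R$. On $[\psi_0,1]$ the numerator of the fraction is at most one. Since $1/\cos\psi_0\ge\cosh\psi_0$, the denominator is at least $\cosh^2(d\psi_0)$. Hence $\Phi\ge\tanh^2(\rho\ell/\kappa)$ on $[\psi_0,1]$.

By the Fejér–Riesz theorem, $\Phi(x)=|P(e^{ix})|^2$ on $\mathbb R$ for a polynomial $P$ of degree at most $2d$. The maximum principle, applied to $P$ and its reversal, gives $|P(u)|\le\max(1,|u|^{2d})$. So $\phi(x)=e^{-idx}P(e^{ix})$ satisfies $|\phi(x)|\le e^{d|\operatorname{Im}x|}$ on $\mathbb C$.

It follows that $\phi\circ\psi$ vanishes at $0$ and is bounded by $e^{\pi\ell/4}$ on $|\sigma|<1/\rho$. By Cauchy's estimate, its $j$th Taylor coefficient has modulus at most $e^{\pi\ell/4}\rho^j$. Take $h(\sigma)=\phi(\psi(\sigma))/\sigma$, for which $\varphi=\Phi\circ\psi$. □

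### 5.2 The sampler

Let $H$ consist of the first $m$ rows of $h(S)$. For $u\in[m+n]$ put $s_u=\sum_{b=1}^m|H_{bu}|v_b$.

> **Algorithm 1** SAMPLE-WIDTH-$r$
>
> 1. Choose $u\in[m+n]$ uniformly. If $s_u=0$, set $c=0$ and go to step 4.
> 2. Draw $b_1,\dots,b_r$ independently, with $\Pr[b_j=b]=|H_{bu}|v_b/s_u$.
> 3. Set $\displaystyle c=\frac{s_u}{r}\sum_{j=1}^r\frac{H_{b_ju}}{|H_{b_ju}|\,v_{b_j}}\,e_{b_j}\in\mathbb C^m$.
> 4. Return $Z=A^{\mathsf T}\operatorname{Re}c$ or $Z=A^{\mathsf T}\operatorname{Im}c$, with probability $1/2$ each.

The output has width $r$, and no labels are used.

**Lemma 5.2.** $\;HH^*\preceq(m+n)\,\mathbb E[cc^*]\preceq HH^*+(\|h\|_1^2/r)\,I$.

*Proof.* The entries of $h(S)$ are bounded in modulus by those of the symmetric matrix $\sum_j|h_j|S^j$. Since $Sv\le v$,
$$s_u\le\|h\|_1v_u\qquad\text{and}\qquad\sum_u|H_{bu}|v_u\le\|h\|_1v_b. \tag{2}$$
Given $u$, the vector $c$ is an average of $r$ independent vectors. Each has mean $He_u$ and second moment matrix $\operatorname{diag}_b(|H_{bu}|s_u/v_b)$. Therefore
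$$0\preceq\mathbb E[cc^*\mid u]-(He_u)(He_u)^*\preceq\frac1r\operatorname{diag}_b\big(|H_{bu}|s_u/v_b\big).$$
Sum over $u$. By (2), $\sum_u|H_{bu}|s_u/v_b\le\|h\|_1^2$ for every $b$. □

**Theorem 5.3.** *If $\mathsf{cond}(D)\le\kappa$, $r\ge2$ and $0<\gamma<1$, there is $Z$ of width $r$ over $D$ with*
$$\mathsf{cond}(Z)\le\sqrt{1+\gamma^{-2}r^{-\gamma}}\;\coth\theta,\qquad\theta=\frac{2(1-\gamma)^2\ln r}{\pi\kappa}.$$

*Proof.* Apply Lemma 5.1 with $\rho=1-\gamma$ and $\ell=(2/\pi)(1-\gamma)\ln r$. Then $\rho\ell/\kappa=\theta$ and $\|h\|_1^2/r\le\gamma^{-2}r^{-\gamma}$.

The matrix $A^{\mathsf T}HH^*A$ is the lower right block of $S\,h(S)h(S)^*S=\varphi(S)$. As $\varphi$ is even, this block is $\varphi(\sqrt{A^{\mathsf T}A})$, whose eigenvalues lie in $[\tanh^2\theta,1]$.

For real $e$, the output of Algorithm 1 satisfies $2\,\mathbb E(Z^{\mathsf T}e)^2=e^{\mathsf T}A^{\mathsf T}\mathbb E[cc^*]Ae$. Lemma 5.2 and $\|A\|=1$ now give
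$$\tanh^2\theta\cdot I\preceq2(m+n)\,\mathbb E[ZZ^{\mathsf T}]\preceq(1+\gamma^{-2}r^{-\gamma})\,I.\qquad\square$$

*Proof of Theorem 4.2(a).* Choose $\gamma$ with $(4/\pi)(1-\gamma)^3\ge4/\pi-\varepsilon$. Let $\kappa\ge4/\gamma$ and $r\ge\gamma^{-6/\gamma}$. The derivative of $\ln\coth x$ is $-2/\sinh2x$, and $\sinh x\le xe^x$ for $x\geq 0$. Hence
$$\ln\frac{\coth((1-\gamma)\theta)}{\coth\theta}\ge\frac{2\gamma\theta}{\sinh2\theta}\ge\gamma e^{-2\theta}\ge\gamma r^{-\gamma/2}\ge\gamma^{-2}r^{-\gamma}.$$
So Theorem 5.3 gives $\mathsf{cond}(Z)\le\coth((1-\gamma)\theta)$. By (1), $\delta_r(D)\le r^{-4(1-\gamma)^3/(\pi\kappa)}$. □

Beyond its singular values, the proof used only that $A$ is nonnegative. It therefore applies to multiset bags as well.

### 5.3 Independent sampling and signed measurements

Algorithm 1 chooses bags and weights jointly. Some such dependence is necessary.

**Proposition 5.4.** *Let $N\ge3$ be odd, and let $D$ be uniform on the edges of $2k+1$ disjoint $N$-cycles, viewed as bags of size two. Draw $B_1,\dots,B_k$ independently from any distributions on these bags, and draw square-integrable weights $(w_1,\dots,w_k)$ independently of the bags. Then $Z=\sum_iw_i\mathbb 1_{B_i}$ has $\mathsf{cond}(Z)\ge\mathsf{cond}(D)=1/\sin(\pi/2N)$.*

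*Proof.* The incidence matrix of a cycle has singular values $|1+\omega|$ for $\omega^N=1$, which gives $\mathsf{cond}(D)$.

Let $U\subseteq\mathbb C^n$ be the orthogonal complement of the $k$ vectors $\mathbb E\,\mathbb 1_{B_i}$. On $U$ the cross terms vanish by independence. So the quadratic form of $M$ agrees there with that of $\sum_B\beta_B\mathbb 1_B\mathbb 1_B^{\mathsf T}$, for some weights $\beta_B\ge0$.

Consider the latter form on a cycle of total weight $\beta$. The constant vector has Rayleigh quotient $4\beta/N$. The vector $(e^{i\pi j(N-1)/N})_j$ has quotient $(4\beta/N)\sin^2(\pi/2N)$.

Let $\beta^*$ be the median cycle weight. The constant vectors of the $k+1$ heaviest cycles span a space meeting $U$ nontrivially, so $\lambda_{\max}(M)\ge4\beta^*/N$. In the same way, the $k+1$ lightest cycles give $\lambda_{\min}(M)\le(4\beta^*/N)\sin^2(\pi/2N)$. This proves the claim, with $M$ singular if $\beta^*=0$. □

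For these same bags, with $N$ fixed and $k\to\infty$, Theorem 5.3 gives width $k$ and condition number tending to one.

Nonnegativity is necessary too. The following example is in the spirit of the restricted isometry certificates of Blekherman et al. (2020).

**Proposition 5.5.** *Let $\kappa\ge1$, let $n>r^2$ be a power of two, and put $\beta=r/\sqrt n$. There is a real $n\times n$ matrix $A$ of condition number $\kappa$ such that every square-integrable $r$-sparse random vector $w$ has $\mathsf{cond}(A^{\mathsf T}w)\ge\kappa\sqrt{(1-\beta)/(1+\beta)}$.*

*Proof.* Let $O$ be the normalized Sylvester–Hadamard matrix. The projections $\Pi_\pm=(I\pm O)/2$ both have rank $n/2$. Take $A=\kappa\Pi_++\Pi_-$. We have $|w^{\mathsf T}Ow|\le\|w\|_1^2/\sqrt n\le\beta\|w\|^2$, so
$$\mathbb E\|\Pi_+A^{\mathsf T}w\|^2\ge\kappa^2\,\tfrac{1-\beta}2\,\mathbb E\|w\|^2,\qquad\mathbb E\|\Pi_-A^{\mathsf T}w\|^2\le\tfrac{1+\beta}2\,\mathbb E\|w\|^2 .$$
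The first left side is at most $(n/2)\lambda_{\max}(M)$, and the second is at least $(n/2)\lambda_{\min}(M)$. □

## 6 HARD BAG DISTRIBUTIONS

We now prove Theorem 4.2(b). We first build bags whose incidence matrix behaves like $G-\lambda I$, for a graph $G$ and a *non-real* number $\lambda$. A small imaginary part keeps the matrix invertible and sets its condition number.

We then test the weights against a family of matrices that depends analytically on a point $z$ of the unit disk. Near-isotropy forces the test to follow, for real $z$, a function with a pole just off the real axis. Width $r$ forces the test to be $O(r)$ on the whole disk. Comparing these two facts gives the bound.

### 6.1 The bags

Fix an integer $s\ge2$, which will depend only on $\varepsilon$. Put
$$q=s^6,\qquad L=s^5,\qquad p=s^4(L+1),\qquad t_0=p/L .$$
Then $2\sqrt q<t_0<q+1$. Let $R$ be the $p\times p$ adjacency matrix of $s^4$ disjoint cliques on $L+1$ vertices each. It is invertible, with $\|R\|=L$ and $R\mathbf 1=L\mathbf 1$. Define the matrix of order $p+3$
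$$a(t,\omega)=\begin{pmatrix}t&1+\omega&0&\mathbf 1^{\mathsf T}\\1+\omega&1&1&0\\0&\omega&1&0\\\mathbf 1&0&0&R\end{pmatrix}=:\begin{pmatrix}t&b(\omega)^{\mathsf T}\\b(\omega)&U(\omega)\end{pmatrix}.$$

Let $G$ be the adjacency matrix of a simple $(q+1)$-regular graph on a vertex set $V$. Let $C$ be the cyclic shift matrix of odd order $N\ge3$. In this section, $A$ is the block matrix obtained from $a(t,\omega)$ by substituting
$$t\mapsto G\otimes I_N,\qquad\omega\mapsto I_V\otimes C,\qquad1\mapsto I_V\otimes I_N .$$
It is a square $0/1$ matrix with row and column sums at most $p+q+3$. Its rows are our bags, and $D(G,N)$ is the uniform distribution on them.

The substituted matrices are normal and commute. Thus $A$ is unitarily similar to the direct sum of the $a(t,\omega)$, over eigenvalues $t$ of $G$ and roots $\omega^N=1$.

For $\omega\ne1$, block inversion gives
$$a(t,\omega)^{-1}=\begin{pmatrix}0&0\\0&U^{-1}\end{pmatrix}+\frac{x(\omega)\,y(\omega)^{\mathsf T}}{t-\lambda(\omega)}, \tag{3}$$
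where $x=(1,-U^{-1}b)$, $y=(1,-U^{-\mathsf T}b)$, and
$$\lambda(\omega)=b^{\mathsf T}U^{-1}b=t_0+\frac{(1+\omega)^2}{1-\omega}.$$
For $0<\vartheta<2\pi$ we have $\operatorname{Im}\lambda(e^{i\vartheta})=2\cos^3(\vartheta/2)/\sin(\vartheta/2)$. This is decreasing in $\vartheta$ and odd about $\pi$. Among the $N$th roots of unity other than $1$, its absolute value is therefore smallest at $\omega_N=e^{i\pi(N-1)/N}$ and its conjugate. The minimum is
$$\eta_N:=\operatorname{Im}\lambda(\omega_N)=\frac{2\sin^3(\pi/2N)}{\cos(\pi/2N)} .$$

**Lemma 6.1.** *For real $t$ and $|\omega|=1$, the matrix $a(t,\omega)$ is singular only at $(t_0,-1)$. Moreover, there is $N_0(s)$ such that for all odd $N\ge N_0(s)$ and all $G$,*
$$\mathsf{cond}(D(G,N))\le\Gamma/\eta_N,\qquad\Gamma:=\big(q+1+\sqrt{p+4}\big)\big(1+2p/L^2\big).$$

*Proof.* We have $\det a=\det R\cdot[(1-\omega)(t-t_0)-(1+\omega)^2]$. At $\omega=1$ the bracket is $-4$. Otherwise it vanishes only if $t=\lambda(\omega)$, and $\lambda(\omega)$ is real only at $\omega=-1$. This proves the first claim.

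For $|t|\le q+1$, the block diagonal part of $a$ has norm at most $q+1$. The remaining part has norm $\|b\|\le\sqrt{p+4}$. So $\|A\|\le q+1+\sqrt{p+4}$.

At $\omega=-1$ we have $x=y=(1,0,0,-\mathbf 1/L)$, and so $\|x\|\|y\|=1+p/L^2$. Fix a short open arc around $-1$ on which $\|x\|\|y\|\le1+1.5p/L^2$. For $N$th roots of unity in this arc, (3) gives
$$\|a^{-1}\|\le O_s(1)+(1+1.5p/L^2)/\eta_N .$$
Off the arc, compactness gives $\|a^{-1}\|=O_s(1)$ uniformly in $|t|\le q+1$. As $\eta_N\to0$, we get $\|A^{-1}\|\le(1+2p/L^2)/\eta_N$ for large $N$. □

### 6.2 The graphs and the test matrices

For every $g$ there is a finite simple $(q+1)$-regular graph $(V_0,E_0)$ of girth greater than $g$ (Erdős and Sachs, 1963). Define $G_g$ on $V=V_0\times\mathbb F_2^{E_0}$ by joining $(u,\xi)$ to $(u',\xi+e_{uu'})$ for each edge $uu'\in E_0$. This graph covers $(V_0,E_0)$, so it too is $(q+1)$-regular with girth greater than $g$.

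For $z\in\mathbb C$ define
$$K_z\big((u,\xi),(u',\xi')\big)=z^{|\xi+\xi'|},$$
where $|\cdot|$ is Hamming weight and $0^0=1$. For $|z|\le1$ its entries have modulus at most one. For $z\in[-1,1]$ it is psd, being a tensor product of an all-ones matrix with copies of $\left(\begin{smallmatrix}1&z\\z&1\end{smallmatrix}\right)$. For such real $z$, the formula
$$\int f\,d\mu_{g,z}=\frac1{|V|}\operatorname{tr}\big(f(G_g)K_z\big)$$
therefore defines a probability measure on $[-q-1,q+1]$.

For $\lambda\notin[-2\sqrt q,2\sqrt q]$, the equation $qu+1/u=\lambda$ has two roots $\zeta(\lambda)$ and $\alpha(\lambda)$, with $|\zeta|<q^{-1/2}<|\alpha|$. Both are analytic in $\lambda$, and $q\zeta\alpha=1$.

**Lemma 6.2.** *Let $\operatorname{Im}\lambda>0$ and suppose $\alpha=\alpha(\lambda)$ has $|\alpha|<1$. There is a rational function $\Psi$ with $\Psi(\alpha)=0$ and $|\Psi|\le8q^2$ on the closed unit disk, such that for every $z\in[-1,1]$,*
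$$\lim_{g\to\infty}\int\frac{d\mu_{g,z}(t)}{|t-\lambda|^2}=\frac1{\Psi(z)} .$$

*Proof.* Let $T$ be the adjacency operator of the infinite $(q+1)$-regular tree. Let $o$ be its root, and write $|u|$ for the distance from $o$ to $u$.

A walk of length $j\le g$ in $(V_0,E_0)$ spans a tree. The edges it uses an odd number of times form the path in that tree between its endpoints. Hence
$$\int t^j\,d\mu_{g,z}=\sum_u(T^j)_{ou}\,z^{|u|}\qquad(j\le g).$$
All moments stabilize, so $\mu_{g,z}$ converges weakly to a probability measure $\mu_z$ with these moments.

We compute its Stieltjes transform, treating $\lambda$ as a variable for the moment. For large $|\lambda|$, the function $u\mapsto\zeta^{|u|+1}/(1-\zeta^2)$ is summable on the tree, and $\lambda-T$ maps it to the indicator of $o$. It therefore equals $\sum_j\lambda^{-j-1}(T^j)_{ou}$. Multiply by $z^{|u|}$ and sum over $u$. The sphere of radius $j\ge1$ has $(q+1)q^{j-1}$ vertices, so
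$$\int\frac{d\mu_z(t)}{\lambda-t}=\frac{\zeta(1+\zeta z)}{(1-\zeta^2)(1-q\zeta z)}. \tag{4}$$
For non-real $\lambda$, the number $\zeta$ is non-real and both sides are analytic. So (4) holds for all non-real $\lambda$.

Return to the given $\lambda$ and put $\varrho=q|\zeta|^2<1$. Subtract (4) at $\lambda$ from (4) at $\bar\lambda$, and divide by
$$\lambda-\bar\lambda=(\bar\zeta-\zeta)(1-\varrho)/|\zeta|^2 .$$
The left side becomes $\int|t-\lambda|^{-2}d\mu_z$. Expanding the right side gives $1/\Psi(z)$, where
$$\Psi(z)=\frac{(1-\varrho)\,|1-\zeta^2|^2}{|\zeta|^2}\cdot\frac{(1-q\zeta z)(1-q\bar\zeta z)}{(1+|\zeta|^2)(1-\varrho z^2)+(1-\varrho)(\zeta+\bar\zeta)z}.$$

For $|z|\le1$, the last denominator has modulus at least $(1-\varrho)(1-|\zeta|)^2>0$. Since $q\zeta\alpha=1$, we get $\Psi(\alpha)=0$. Finally, $|\zeta|<1/8$ and $1/|\zeta|=q|\alpha|<q$, so
$$|\Psi(z)|\le\frac{|1-\zeta^2|^2}{(1-|\zeta|)^2}\Big(\frac1{|\zeta|}+q\Big)^2\le8q^2.\qquad\square$$

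### 6.3 Bounding the width

On the upper half of the unit disk, let
$$\mathfrak h(z)=\frac2\pi\arg\frac{1+z}{1-z}=\frac2\pi\arctan\frac{2\operatorname{Im}z}{1-|z|^2}.$$
This function is harmonic, with boundary values $0$ on the diameter and $1$ on the arc. Its slope at the origin is the constant $4/\pi$ of Theorem 4.2. We use the following form of the two-constants theorem.

**Lemma 6.3.** *Let $f$ be analytic on the open unit disk, with $2|f|+1\le e^\Lambda$ there and $f((-1,1))\subseteq[-1,1]$. If $f(\alpha)=\cosh2\theta$, where $\theta>0$ and $\operatorname{Im}\alpha>0$, then $2\theta\le\Lambda\,\mathfrak h(\alpha)$.*

*Proof.* Let $\mathcal G(u)=\ln\max_\pm|u\pm\sqrt{u^2-1}|$ be the Green function of the complement of $[-1,1]$. It is continuous and subharmonic on $\mathbb C$, vanishes on $[-1,1]$, and is at most $\ln(2|u|+1)$.

On the upper half-disk, $\mathcal G\circ f-\Lambda\mathfrak h$ is thus bounded and subharmonic. Its upper limit is at most zero at every boundary point except possibly $\pm1$. The maximum principle for bounded subharmonic functions allows finitely many exceptional boundary points, so the function is nonpositive. Evaluate at $\alpha$ and use $\mathcal G(\cosh2\theta)=2\theta$. □

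**Lemma 6.4.** *There is a constant $c(s)$ with the following property. Fix an odd $N\ge3$ for which $\alpha=\alpha(\lambda(\omega_N))$ has $|\alpha|<1$. If $\theta>0$ and $\delta_r(D(G_g,N))<e^{-2\theta}$ for infinitely many $g$, then*
$$2\theta\le\frac{\mathfrak h(\alpha)}{1-\mathfrak h(\alpha)}\,\ln\big(c(s)\,r\big).$$

*Proof.* Write $\lambda=\lambda(\omega_N)$. Taking imaginary parts in $q\alpha+1/\alpha=\lambda$ gives
$$\operatorname{Im}\alpha=\frac{\eta_N}{q-|\alpha|^{-2}}>0. \tag{5}$$

For each $g$ in the hypothesis, (1) provides an $r$-sparse random vector $w$ such that $W=\mathbb E[ww^{\mathsf T}]$ satisfies $\tanh^2\theta\cdot I\preceq A^{\mathsf T}WA\preceq I$. The matrix $A$ is square, and it is invertible by Lemma 6.1 because $N$ is odd. Let $W'$ and $P$ be the leading blocks of order $|V|N$ in $W$ and $A^{-\mathsf T}A^{-1}$. Then
$$\tanh^2\theta\cdot P\preceq W'\preceq P. \tag{6}$$
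On the joint eigenspace with eigenvalues $(t,\omega)$, the matrix $P$ acts as the scalar $\|a(t,\omega)^{-1}e_1\|^2$. By (3), at $\omega=\omega_N$ this scalar is $\nu/|t-\lambda|^2$, where $\nu=\|x(\omega_N)\|^2\ge1$.

Let $\chi\in\mathbb C^N$ have entries of modulus one and satisfy $C\chi=\omega_N\chi$. Define the polynomial
$$F_g(z)=\frac{\operatorname{tr}\big(W'\,(K_z\otimes\chi\chi^*)\big)}{\nu\,|V|\,N}.$$

*Values on the real segment.* For $z\in[-1,1]$, the matrix $K_z\otimes\chi\chi^*$ is psd. Pairing it with (6) gives
$$\tanh^2\theta\int\frac{d\mu_{g,z}(t)}{|t-\lambda|^2}\le F_g(z)\le\int\frac{d\mu_{g,z}(t)}{|t-\lambda|^2}. \tag{7}$$

*Values on the disk.* Let $w'$ be the leading block of $w$. For $|z|\le1$, all entries of $K_z\otimes\chi\chi^*$ have modulus at most one. Since $w'$ is $r$-sparse,
$$|F_g(z)|\le\frac{\mathbb E\|w'\|_1^2}{|V|N}\le\frac{r\operatorname{tr}W'}{|V|N}\le\frac{r\operatorname{tr}P}{|V|N}. \tag{8}$$
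The quantity $\operatorname{tr}P/(|V|N)$ is the average, over eigenvalues $t$ of $G_g$, of the continuous function $\frac1N\sum_{\omega^N=1}\|a(t,\omega)^{-1}e_1\|^2$.

For $(q+1)$-regular graphs whose girth tends to infinity, the eigenvalue distribution converges weakly to a law supported on $[-2\sqrt q,2\sqrt q]$ (McKay, 1981). Because $t_0>2\sqrt q$, Lemma 6.1 and compactness give $\|a(t,\omega)^{-1}\|^2\le c_1$ for all $t$ in this interval and all $|\omega|=1$. The constant $c_1$ depends only on $s$, and in particular not on $N$. So for large $g$, (8) gives $|F_g|\le2c_1r$ on the disk.

*Comparison.* By Montel's theorem, a subsequence of the $F_g$ converges on the open disk to an analytic function $F$ with $|F|\le2c_1r$. By (7) and Lemma 6.2, $\tanh^2\theta\le F\Psi\le1$ on $(-1,1)$. Put
$$f=\cosh2\theta-2\cosh^2\theta\cdot F\,\Psi .$$
Then $f$ maps $(-1,1)$ into $[-1,1]$, and $f(\alpha)=\cosh2\theta$ since $\Psi(\alpha)=0$. Also,
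$$2|f|+1\le e^{2\theta}\big(3+4|F\Psi|\big)\le e^{2\theta}c(s)\,r,\qquad c(s):=3+64q^2c_1 .$$
Lemma 6.3 gives $2\theta\le\mathfrak h(\alpha)\big(2\theta+\ln(c(s)r)\big)$. Rearranging proves the claim. □

*Proof of Theorem 4.2(b).* Let
$$\alpha_0=\alpha(t_0)=\frac{t_0+\sqrt{t_0^2-4q}}{2q}\in(q^{-1/2},1),\qquad\gamma_s=\frac{\Gamma}{(q-\alpha_0^{-2})(1-\alpha_0^2)} .$$
As $s\to\infty$, we have $\Gamma\sim q=s^6$ and $\alpha_0\sim s^{-2}$, so $\gamma_s\to1$. Fix $s$ with $(4/\pi)\gamma_s<4/\pi+\varepsilon/2$.

For large $\kappa$, let $N$ be the largest odd integer with $\Gamma/\eta_N\le\kappa$. By Lemma 6.1, $\mathsf{cond}(D(G_g,N))\le\kappa$ for every $g$.

As $\kappa\to\infty$ we have $N\to\infty$, and $\kappa\eta_N\to\Gamma$ because $\eta_{N+2}/\eta_N\to1$. Also $\lambda(\omega_N)\to t_0$. Hence $\alpha=\alpha(\lambda(\omega_N))$ tends to $\alpha_0$, and eventually $|\alpha|<1$. By (5) and the formula for $\mathfrak h$,
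$$\kappa\cdot\frac{\mathfrak h(\alpha)}{1-\mathfrak h(\alpha)}\longrightarrow\frac4\pi\,\gamma_s .$$
So once $\kappa$ and $r$ exceed a constant depending only on $\varepsilon$,
$$\frac{\mathfrak h(\alpha)}{1-\mathfrak h(\alpha)}\,\ln\big(c(s)r\big)<\Big(\frac4\pi+\varepsilon\Big)\frac{\ln r}{\kappa}=:2\theta .$$
Lemma 6.4 now shows that, for all sufficiently large $g$,
$$\delta_r(D(G_g,N))\ge e^{-2\theta}=r^{-(4/\pi+\varepsilon)/\kappa}.$$
Bag sizes and instance memberships are at most $p+q+3$, which depends only on $\varepsilon$. □

## 7 CONCLUSION

Combining bags gives a nearly faithful squared loss whenever the bag indicators span $\mathbb R^n$, even if SDP-I is infeasible. The worst-case width needed for accuracy $\delta\le1/2$ is $(1/\delta)^{(\pi/4+o(1))\kappa}$ as $\kappa\to\infty$. No refinement of the sampling or weighting scheme can lower this exponent.

The lower bound concerns guarantees that hold for all predictions and all dataset sizes. Its instances are very large, and the limiting argument gives no explicit bound on $n$. It remains open to find the trade-off when $n$ is also bounded, and the exact exponent for a fixed $\kappa$ or a fixed bag size.
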